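\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
{\Large\bf Extremum seeking laws with bounded inputs:\\[.25em]
a characterization of realizable gradient feedbacks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper, we determine which gradient feedbacks can be reproduced, under a fixed input constraint, by extremum seeking laws $u(t,J)$ that use only time and the current noise-free value of the cost. The plants are control-affine and the input set is a convex body. The feedback is a continuous function of the drift and the first Lie derivatives of the cost, which range over a known compact set. We prove that it can be approximated by plant-independent laws if and only if the rate of change of the cost that it produces is monotone in a natural order, and its value at zero gradient is independent of the drift. In that case the inputs themselves can be approximated in $L^1$, so the excitation requires arbitrarily little extra control effort. The gradient flow needs exactly twice its own maximal input if the cost may drift, and no margin if it does not. One scalar controller state removes both conditions. We apply the results to a unicycle with a fixed angular velocity and a moving target. The proofs give no quantitative bounds on the required frequencies.
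\end{abstract}

\section{Introduction}

Many extremum seeking laws are designed to imitate a gradient feedback while measuring only the value of the cost. In the Lie bracket approach~\cite{DSEJ}, this is done without any controller state, by laws such as
\begin{equation}\label{lie}
u=\sqrt\omega\,\big(F_1(J)\cos\omega t+F_2(J)\sin\omega t\big).
\end{equation}
Suitable functions $F_1,F_2$ give bounded update rates~\cite{SK14} or amplitudes that vanish at a known minimal value~\cite{SD17}. Grushkovskaya, Zuyev and Ebenbauer~\cite{GZE} described the pairs that generate gradient-like flows. Grushkovskaya, Michalowsky, Zuyev, May and Ebenbauer~\cite{GMZME} applied this family to a unicycle with a moving target. They posed the problem for arbitrary laws $u(t,J)$, and their experiments compared tracking errors and efforts $\int|u|\,dt$ under a fixed input bound.

Within the family~\eqref{lie}, accuracy competes with input size: the approximation becomes exact as $\omega\to\infty$, while the amplitude grows like $\sqrt\omega$. Growing amplitudes also appear in higher-order bracket schemes~\cite{GE26}, in the perfect tracking scheme of~\cite{YDK}, and in the model-free tracking design of~\cite{WTP}, which leaves input constraints for future work. Sliding mode schemes~\cite{KU,DODA,AORH} use relay inputs to make the cost follow a prescribed ramp, but they do not reproduce a prescribed gradient feedback. This leaves two questions about the whole class of laws $u(t,J)$. Which feedbacks can it imitate when the input set is fixed? How much effort must be spent on excitation?

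The first contribution of this paper answers both questions for continuous feedbacks of first-order data with a compact range (Theorem~\ref{main}). There are exactly two obstructions, and both are already visible on linear costs. If neither is present, smooth periodic laws reproduce the feedback on all control-affine plants whose data stay in that range. Moreover, the approximation holds for the input in $L^1$, and not only for the trajectory. We are not aware of an earlier characterization under input constraints, or of an earlier $L^1$ approximation of this kind by memoryless laws.

The second contribution is the exact price of imitation, in amplitude and in memory. For drifting costs, a smooth feedback $K(p)$ of the gradient $p$ is realizable precisely when $\nabla_p(p\cdot K(p))$ stays in the input set. If memory is allowed, one scalar state suffices for every continuous feedback, whatever the number of inputs. By comparison, estimation-based schemes such as~\cite{GD} store an estimate of each Lie derivative.

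The third contribution concerns the tracking problem of~\cite{GMZME}. For any fixed angular velocity and for targets with bounded speed and acceleration, we find the least speed bound under which the unicycle can imitate its gradient feedback within a given distance of the target.

The proofs use rotation numbers in place of Lie brackets. Their monotonicity is classical and is used in the homogenization of scalar equations~\cite{IM}. The order of scalar solutions was applied to extremum seeking in~\cite{KK}. We need a converse, namely that every continuous monotone function with the obvious bounds is approximately a rotation number. Related inverse problems for Hamilton--Jacobi equations are studied in~\cite{LTY}. Three further ideas are borrowed. Locking the cost to a ramp by a periodic function of the cost comes from~\cite{DODA}. Prescribing effective dynamics on finitely many closed curves is in the spirit of Hedlund's example~\cite{Hed}. Local solutions are joined by minima and maxima, as in Stone's proof of the Stone--Weierstrass theorem~\cite{Stone}.

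Section~\ref{Prel} states the problem and recalls rotation numbers. Section~\ref{Main} contains the characterization and its consequences, and Section~\ref{Ex} gives examples. The main construction is carried out in Appendix~A.

\section{Problem Statement and Preliminaries}\label{Prel}

\subsection{Problem statement}

We study systems
\begin{equation}\label{sys}
\dot x=f_0(t,x)+\sum_{j=1}^m u_jf_j(t,x),\qquad y=J(t,x),\qquad x\in\R^d,\quad u\in U,
\end{equation}
in which $d$, $f_j$ and $J$ are unknown and only $y$ is measured. The following assumptions hold throughout.

\smallskip\noindent
(A1) The set $U\subset\R^m$ is compact and convex, with non-empty interior.\\
(A2) The fields $f_j$ are locally Lipschitz, and $J$ is $C^1$ with locally Lipschitz derivatives.

\smallskip\noindent
Along a solution,
\[
\dot y=a+p\cdot u,\qquad a=\partial_tJ+\nabla_xJ\cdot f_0,\qquad p_j=\nabla_xJ\cdot f_j .
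\]
We call $a$ the \emph{drift} and $z=(a,p)$ the \emph{jet}, and we write $z(t)$ for the jet along a solution. For the integrator $\dot x=u$, the vector $p$ is the gradient of the cost.

\begin{problem}
Let $Z\subset\R^{1+m}$ be a non-empty compact set and let $K\in C(Z;U)$. Decide whether the feedback $u=K(z)$ can be approximated, as long as $z(t)\in Z$, by laws $u=k(t,y)$ that take values in $U$ and do not depend on the system.
\end{problem}

\subsection{Notations}

The Euclidean norm and the length of an interval are denoted by $|\cdot|$. We put $\R^+=[0,\infty)$ and $D=\operatorname{diam}U$. A jet is identified with the affine function $z[u]=a+p\cdot u$, and
\[
\underline z=\min_{u\in U}z[u],\qquad \overline z=\max_{u\in U}z[u],\qquad \|z\|=\max_{u\in U}|z[u]|,\qquad z+c=(a+c,p).
\]
The total variation of $z(t)$ on an interval $I$ in this norm is $\Var_Iz$. Jets are ordered by
\[
z\preceq w\quad\Longleftrightarrow\quad z[u]\le w[u]\ \text{ for all }u\in U .
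\]
A function $G$ of the jet is \emph{monotone} if $z\preceq w$ implies $G(z)\le G(w)$. The \emph{rate} of a feedback $K$ is
\[
H(z)=z[K(z)]=a+p\cdot K(a,p).
\]

\subsection{Preliminaries}

A \emph{pattern} is a $C^\infty$ map $k:\R^2\to U$ that is $1$-periodic in each argument. We use two notions of approximation. The first concerns only end points of trajectories, for integrators with linear costs. The second concerns inputs, for all systems.

\begin{definition}\label{def}
A feedback $K\in C(Z;U)$ is

\noindent$\bullet$ \emph{weakly realizable} if there are continuous maps $k_n:\R^2\to U$ such that, for all $z=(a,p)\in Z$ and $c\in\R$, any solutions $x_n$ of
\begin{equation}\label{test}
\dot x=k_n(t,\,c+at+p\cdot x),\qquad x(0)=0\in\R^m,
\end{equation}
satisfy $x_n(1)\to K(z)$;

\noindent$\bullet$ \emph{strongly realizable} if for each $\eps>0$ there are a pattern $k$ and a constant $C$ with the following property. For all $\omega>0$, every solution of every system~\eqref{sys} with $u=k(\omega t,\omega y)$ satisfies
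\begin{equation}\label{strong}
\int_I|u(t)-K(z(t))|\,dt\le\eps|I|+\frac C\omega\big(1+\Var_Iz\big)
\end{equation}
on each compact interval $I$ on which $z(t)\in Z$.
\end{definition}

For a pattern $k$ and a constant jet $z$, the solutions of $\dot y=z[k(t,y)]$ are called the \emph{$z$-orbits} of $k$. A time-one map $F$ of this equation is the lift of an orientation-preserving circle homeomorphism. Its rotation number $\rho$ therefore satisfies $|F^j(y)-y-j\rho|\le1$ for all $y$ and $j$. This gives the following form of Poincar\'e's theorem; see~\cite[Ch.~11]{KH} and~\cite{IM}.

\begin{theorem}
For each pattern $k$ and each jet $z$, there is a number $\rho_k(z)\in[\underline z,\overline z]$ such that all $z$-orbits satisfy
\begin{equation}\label{rot}
|y(t_2)-y(t_1)-\rho_k(z)(t_2-t_1)|\le1+2\|z\|\quad\text{for all }t_1,t_2 .
\end{equation}
\end{theorem}

The bound in~\eqref{rot} is independent of $k$. The function $\rho_k$ is continuous, by~\eqref{rot} and continuous dependence on parameters. It is monotone, by the comparison principle.

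\section{Main results}\label{Main}

\subsection{Realizable feedbacks}

\begin{theorem}\label{main}
Let (A1)--(A2) hold, let $Z$ be compact, and let $K\in C(Z;U)$. The following statements are equivalent:
\begin{enumerate}
\item[(i)] $K$ is weakly realizable;
\item[(ii)] $K$ is strongly realizable;
\item[(iii)] $K$ satisfies the two conditions\\
$(B1)$ the rate $H$ is monotone on $Z$;\\
$(B2)$ $K$ has the same value at all points of $Z$ with $p=0$.
\end{enumerate}
\end{theorem}

\emph{Proof.} (ii)$\Rightarrow$(i). The jet in~\eqref{test} is constant. Apply~\eqref{strong} with $\eps=1/n$ and $\omega>nC$.

(i)$\Rightarrow$(iii). Let $z\preceq w$ in $Z$. Let $y_n$ be a solution of $\dot y=z[k_n(t,y)]$, $y(0)=0$, and let $\tilde y_n$ be the maximal solution of the same problem with $w$ in place of $z$. The comparison theorem~\cite[Ch.~III, Theorem~4.1]{Har} gives $y_n(1)\le\tilde y_n(1)$. Integrating $k_n$ along these two functions yields solutions of~\eqref{test} with $c=0$. Hence $y_n(1)\to H(z)$ and $\tilde y_n(1)\to H(w)$, which proves (B1).

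Now let $(a,0),(b,0)\in Z$. For every $\ell>0$, dominated convergence gives
\[
\ell\,\big(K(a,0)-K(b,0)\big)=\lim_{n\to\infty}\int_0^1\!\!\int_0^\ell\big(k_n(t,c+at)-k_n(t,c+bt)\big)\,dc\,dt .
\]
The inner integral equals $\int_{bt}^{at}\big(k_n(t,\ell+r)-k_n(t,r)\big)dr$, so its norm is at most $D|a-b|$. Letting $\ell\to\infty$ proves (B2).

The implication (iii)$\Rightarrow$(ii) is proved in Appendix~A.\hfill$\blacksquare$

\begin{remark}
Estimate~\eqref{strong} also bounds the difference between the efforts $\int_I|u|\,dt$ and $\int_I|K(z)|\,dt$. Thus, whenever a continuous feedback can be imitated on average by bounded laws, it can be imitated within the same bound at almost no extra effort. The pattern $k$ does not know $z$. It is built so that the graph of $y$ spends most of the time in the part of the plane where $k$ is close to $K(z)$.
\end{remark}

\subsection{Minimal amplitude and minimal memory}

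\begin{corollary}\label{amp}
Let $P\subset\R^m$ be compact and convex with non-empty interior, let $Z=[-A,A]\times P$, and let $K=K(p)\in C^1(P;U)$.

\noindent(a) If $A>0$, then $K$ is realizable if and only if $\nabla_p\big(p\cdot K(p)\big)\in U$ for all $p\in P$.

\noindent(b) If $A=0$ and $0\in\operatorname{int}U$, then $K$ is realizable.
\end{corollary}

\emph{Proof.} Condition (B2) is automatic. Put $h(p)=p\cdot K(p)$ and $\sigma(q)=\max_{u\in U}q\cdot u$. For $z=(a,p)$ and $w=(b,q)$,
\[
z\preceq w\iff b-a\ge\sigma(p-q),\qquad H(z)\le H(w)\iff b-a\ge h(p)-h(q).
\]
If $\nabla h(P)\subseteq U$, integration along a segment gives $h(p)-h(q)\le\sigma(p-q)$, so (B1) holds. Conversely, let (B1) hold and $A>0$. For $p$ close to $q$ we can take $b-a=\sigma(p-q)$, and so $h(p)-h(q)\le\sigma(p-q)$. Thus $\nabla h(q)\cdot e\le\sigma(e)$ for all $e\in\R^m$ and $q\in\operatorname{int}P$. This means $\nabla h(q)\in U$, and the inclusion extends to $P$ by continuity. In case (b), $\sigma(p-q)>0$ for $p\ne q$, so no two distinct points of $Z$ are comparable.\hfill$\blacksquare$

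\smallskip
For example, take $K=-\vartheta p$ with $\vartheta>0$, $|p|\le p_{\max}$ and $|u|\le M$. Without drift, the bound $M=\vartheta p_{\max}$ suffices. With an unknown drift, however small, the necessary and sufficient condition is
\[
M\ge2\vartheta p_{\max}.
\]

Both obstructions in Theorem~\ref{main} disappear if the controller has one phase variable.

\begin{corollary}\label{mem}
Let $Z$ be compact and let $K\in C(Z;U)$ be arbitrary. For each $\eps>0$ there are a pattern $k$, a smooth doubly $1$-periodic function $v:\R^2\to\R$ and a constant $C$ such that the controller
\[
u=k(\omega t,\omega y+\varphi),\qquad \dot\varphi=\omega\,v(\omega t,\omega y+\varphi),\qquad\varphi\in\R/\mathbb Z,
\]
ensures~\eqref{strong} for all $\omega>0$, all systems~\eqref{sys} and all initial data, as long as $z(t)\in Z$.
\end{corollary}

\emph{Proof.} Append to~\eqref{sys} the equation $\dot\eta=v$, with $|v|\le1+\max_Z|H|$, and take $y+\eta$ as the cost. The new jet is $(a,p,1)$. The feedback $(u,v)=(K(z),-H(z))$ has rate zero, so (B1) holds, and (B2) is vacuous. Apply Theorem~\ref{main} and put $\varphi=\omega\eta$.\hfill$\blacksquare$

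\subsection{Approximation on an infinite horizon}

If periodicity is not required, the error can be made to decay arbitrarily fast. The feedback may then also depend on $t$ and $y$.

\begin{theorem}\label{inf}
Let $Y$ be a compact interval, let $Z$ be compact, and let $K\in C(\R^+\times Y\times Z;U)$. Assume that $K(t,y,\cdot)$ satisfies (B1)--(B2) for each $(t,y)$. Then, for any positive numbers $\eps_0,\eps_1,\dots$, there is a smooth law $k:\R^+\times\R\to U$ such that every solution of every system~\eqref{sys} with $u=k(t,y)$ satisfies
\[
\int_I|u-K(t,y,z)|\,dt\le\eps_l\,(1+\Var_Iz)
\]
on each compact interval $I\subseteq[l,l+1]$ on which $y(t)\in Y$ and $z(t)\in Z$.
\end{theorem}

The proof is given in Appendix~B. The amplitude of this law is bounded, but its frequencies and its derivative in $y$ generally grow with time.

\section{Examples}\label{Ex}

\subsection{Moving target tracking}

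As in~\cite{GMZME}, let
\begin{equation}\label{uni}
\dot x=u\,e(t),\qquad e(t)=(\cos\Omega t,\sin\Omega t)^T,\qquad J=\kappa|x-\gamma(t)|^2 .
\end{equation}
Fix positive numbers $\Omega,\kappa,\vartheta,\nu,\nu_1,R$. The target $\gamma\in C^2$ is unknown and satisfies $|\dot\gamma|\le\nu$ and $|\ddot\gamma|\le\nu_1$. With $\xi=x-\gamma$, the jet is given by $a=-2\kappa\,\xi\cdot\dot\gamma$ and $p=2\kappa\,\xi\cdot e$.

The feedback $K=-2\vartheta p$ gives $\dot x=-2\vartheta ee^T\nabla_xJ$, and the mean of $2ee^T$ over one turn is the identity. Let $\bar x$ be the solution under this feedback with $\bar x(0)=x(0)$, and let $\bar u$ be its input. On the disc $|\xi|\le R$, the maximum of $|K|$ is $4\vartheta\kappa R$.

\begin{proposition}
(a) Let $M\ge8\vartheta\kappa R$. There is an $\alpha>0$ such that, for each $\eps>0$, some smooth law $u=k(t,J)$ with $|u|\le M$ ensures
\[
|x(t)-\bar x(t)|\le\eps e^{-\alpha t}\ \ (t\ge0),\qquad\int_0^\infty|u-\bar u|\,dt\le\eps,
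\]
for all targets and initial states with $\sup_t|\bar x-\gamma|\le R-\eps$.

\noindent(b) Let $M<8\vartheta\kappa R$. Then no sequence of continuous laws $u=k_n(t,J)$ with $|u|\le M$ yields $x_n\to\bar x$ pointwise for all targets and initial states with $\sup_t|\bar x-\gamma|<R$.
\end{proposition}

\emph{Proof.} (a) By Corollary~\ref{amp}, $K$ satisfies (B1)--(B2) on $Z=\{|a|\le2\kappa R\nu,\ |p|\le2\kappa R\}$. While $|\xi|\le R$, we have $y\in[0,\kappa R^2]$, and $z(t)\in Z$ is Lipschitz with a constant depending only on the fixed parameters and $M$. The difference $\zeta=x-\bar x$ solves
\[
\dot\zeta=-4\vartheta\kappa\,ee^T\zeta+(u-K(z))\,e,\qquad\zeta(0)=0 .
\]
In the rotating frame, the homogeneous part has the Hurwitz matrix $\left(\begin{smallmatrix}-4\vartheta\kappa&\Omega\\-\Omega&0\end{smallmatrix}\right)$. Its transition matrix is therefore $O(e^{-2\alpha(t-s)})$ for some $\alpha>0$. Theorem~\ref{inf} with $\eps_l=\eta e^{-\alpha l}$ gives $|\zeta(t)|\le C\eta e^{-\alpha t}$ while $|\xi|\le R$. If $C\eta<\eps$, the value $|\xi|=R$ is never reached. Finally, $|u-\bar u|\le|u-K(z)|+4\vartheta\kappa|\zeta|$, and the integral of the right-hand side is $O(\eta)$.

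(b) Choose $r<R$ and $M_1$ with $M<M_1<8\vartheta\kappa r$, and let $\delta>0$ be small. We compare two problems with $|\xi(0)|=r$. In the first, $\gamma\equiv0$ and $\xi(0)$ is chosen so that the initial jet is $z=(0,2\kappa r-\delta)$. In the second, $\xi(0)=(r,0)^T$ and $\gamma(t)=(-M_1\delta t/(2\kappa r),0)^T$, so the initial jet is $w=(M_1\delta,2\kappa r)$. The homogeneous equation above is exponentially stable and does not increase the Euclidean norm. Hence $\sup_t|\bar x-\gamma|\le r+O(\delta)<R$ in both problems. For $|u|\le M$,
\[
w[u]-z[u]=\delta(M_1+u)>0,\qquad H(w)-H(z)=\delta(M_1-8\vartheta\kappa r+2\vartheta\delta)<0 .
\]
Since the inputs are bounded, the first inequality persists on an interval $[0,\tau]$ that does not depend on the law. Whenever the two costs coincide on this interval, so do the inputs, and the second cost has the larger derivative. Thus the second cost is at least the first on $[0,\tau]$, for every law. By the second inequality, the costs along the two trajectories $\bar x$ are strictly in the opposite order for small $t>0$.\hfill$\blacksquare$

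\smallskip
The angular velocity $\Omega$ is fixed here, whereas in~\cite{GMZME} it is tied to the dither frequency.

\subsection{Formulas for control Lyapunov functions}

When $J$ is a control Lyapunov function, Lie bracket laws imitate the damping feedback $-\vartheta p$~\cite{SK13}. Theorem~\ref{main} separates two other standard formulas. Sontag's feedback~\cite{Son} and its rate are
\[
K=-\frac{a+\sqrt{a^2+|p|^4}}{|p|^2}\,p,\qquad H=-\sqrt{a^2+|p|^4}.
\]
If $Z$ contains $(a,p)$ and $(b,p)$ with $0\le a<b$ and $p\ne0$, then (B1) fails for every $U$. No amplitude is sufficient without memory, although Corollary~\ref{mem} applies.

The pointwise min-norm feedback~\cite{FK} with margin $c>0$ and its rate are
\[
K=-\frac{\max\{0,a+c\}}{|p|^2}\,p,\qquad H=\min\{z[0],-c\},
\]
with $K=0$ at $p=0$. Suppose that $a<-c$ at all points of $Z$ with $p=0$, and that $U$ contains $0$ and $K(Z)$. Then $K$ is continuous and satisfies (B1)--(B2). It is thus strongly realizable with no amplitude margin.

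\section*{Conclusions}

We have characterized the continuous first-order feedbacks, on compact ranges of jets, that memoryless extremum seeking laws can reproduce within a convex input set. These feedbacks can be reproduced with arbitrarily small excitation effort, and all the others require exactly one controller state. The savings in amplitude and effort come at the cost of measurement resolution, since the laws vary on scales of order $1/\omega$ in the cost. Our construction is not quantitative, and no simulations or experiments are reported. Explicit patterns, and the best accuracy attainable under given noise and bandwidth, remain to be found.

\section*{Appendix A. Proof of (iii)$\Rightarrow$(ii) in Theorem~\ref{main}}

Step~1 reduces the problem to constant jets. Step~2 constructs patterns with prescribed rotation numbers. Steps~3 and~4 use them to select, from finitely many patterns, those with the smallest or largest rotation number. Step~5 applies this selection to obtain the correct input for most jets, and Step~6 passes to all jets.

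\medskip\noindent\textit{Step 0. Preliminary constructions.}
For a pattern $k$, a jet $z\in Z$ and $T\in\mathbb N$, put
\[
e_{k,T}(z)=\frac1T\max_y\int_0^T|k(t,y(t))-K(z)|\,dt,\qquad E_k(z)=\inf_{T\in\mathbb N}e_{k,T}(z),
\]
where the maximum is over the $z$-orbits of $k$. It suffices to take $y(0)\in[0,1]$, so $e_{k,T}$ is continuous. Cutting an interval into blocks of length $T$ with integer end points gives the following property.

\smallskip\noindent
(P1) If $e_{k,T}(z)\le\beta$, then $\int_I|k-K(z)|\,dt\le\beta|I|+(T+1)D$ for every $z$-orbit and every interval~$I$.

\smallskip\noindent
We shall prove that
\begin{equation}\label{goal}
\text{for each $\eps>0$ there is a pattern $k$ with $E_k<\eps$ on $Z$.}
\end{equation}
Fix $u_*\in\operatorname{int}U$. A non-zero affine function that is non-negative on $U$ is positive at $u_*$. Hence $z[u_*]<w[u_*]$ whenever $z\preceq w$ and $z\ne w$. Replacing $K$ by $(1-\eta)K+\eta u_*$ preserves (B2) and changes $E_k$ by at most $\eta D$. In proving~\eqref{goal}, we may therefore assume that
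\begin{equation}\label{strict}
K(Z)\subset\operatorname{int}U,\qquad H(z)<H(w)\ \text{ for all distinct }z\preceq w\text{ in }Z .
\end{equation}

\medskip\noindent\textit{Step 1. Property~\eqref{goal} implies strong realizability.}
Let $E_k<\eps$ on $Z$. By compactness and (P1), there is a $T$ such that the mean of $|k-K(z)|$ over any interval of length $T$ is at most $2\eps$, for all $z\in Z$ and all $z$-orbits.

Gronwall's inequality and the uniform continuity of $K$ then give an $\eta>0$ with the following property. Suppose that $w(\tau)\in Z$ has variation at most $\eta$ on an interval of length $T$, and that $d\hat y/d\tau=w(\tau)[k(\tau,\hat y)]$. Then the mean of $|k(\tau,\hat y)-K(w(\tau))|$ over this interval is at most $3\eps$.

For a solution of~\eqref{sys} with $u=k(\omega t,\omega y)$, the function $\hat y(\tau)=\omega y(\tau/\omega)$ solves this equation with $w(\tau)=z(\tau/\omega)$. Cut $I$ into windows of length $T/\omega$ and a shorter remainder. The variation of $z$ exceeds $\eta$ on at most $\Var_Iz/\eta$ windows. Hence
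\[
\int_I|u-K(z)|\,dt\le3\eps|I|+\frac{DT}\omega\Big(1+\frac{\Var_Iz}\eta\Big).
\]

\medskip\noindent\textit{Step 2. Patterns with prescribed rotation numbers.}

\begin{lemma}\label{L1}
Let $U$ satisfy (A1). Let $G:\R^{1+m}\to\R$ be continuous and monotone, with $\underline z\le G(z)\le\overline z$. For any $L,\eps>0$ and $u_0\in U$, there is a pattern $k$ such that

\noindent(a) $|\rho_k(z)-G(z)|\le\eps$ whenever $\|z\|\le L$;

\noindent(b) the set $\{t\in[0,1]:k(t,c+at)\ne u_0\}$ has measure at most $\eps$, for all $|a|\le L$ and $c\in\R$.
\end{lemma}

\emph{Proof.} We draw a closed curve on the torus for each jet of a finite net, and then make each curve an orbit.

\emph{Slopes.} Choose distinct jets $z_1,\dots,z_N$, each with $p\ne0$, such that for every $z$ with $\|z\|\le L$ there are $i,j$ with
\begin{equation}\label{sand}
z_i\preceq z\preceq z_j,\qquad G(z_j)-G(z_i)\le\eps/2 .
\end{equation}
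An $r$-net of the ball of radius $L+1$ has this property for small $r$: take the net points nearest to $z-r$ and $z+r$. For small $\eta>0$, the numbers $(1-\eta)G(z_i)+\eta z_i[u_*]$ lie in $(\underline z_i,\overline z_i)$ and increase strictly along $\preceq$. Perturbing them, we obtain distinct rationals $h_i$ with
\begin{equation}\label{slopes}
h_i\in(\underline z_i,\overline z_i),\qquad|h_i-G(z_i)|\le\eps/2,\qquad z_i\preceq z_j\Rightarrow h_i\le h_j .
\end{equation}

\emph{Curves.} Let $\Gamma_i$ be the projection to $\R^2/\mathbb Z^2$ of the graph of
\[
g_i(t)=h_it+c_i+\varsigma\sin2\pi t,
\]
where $\varsigma>0$ is so small that $\dot g_i\in(\underline z_i,\overline z_i)$ for all $i$ and $t$. These are simple closed curves, and any two of them meet in finitely many points. Choose the $c_i$ successively so that no three curves have a common point.

By analyticity, each segment $(t,c+at)$, $0\le t\le1$, meets the curves at finitely many times. Consider the time it spends in the closed $r$-neighborhood of the curves. This time is upper semicontinuous in $(a,c)$ and decreases to zero as $r\to0$. By Dini's theorem, the convergence is uniform on $[-L,L]\times[0,1]$. Hence the curves have an open neighborhood $W$ in which each such segment spends time at most $\eps$.

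\emph{Crossings.} Let $\Gamma_i$ and $\Gamma_j$ cross at $(t_0,y_0)$, with $h_i<h_j$. By~\eqref{slopes}, the relation $z_j\preceq z_i$ is false. Therefore
\[
z_i[v]<z_j[v]\quad\text{for some }v\in\operatorname{int}U .
\]
Take a small disc in $W$ around the crossing that meets only these two branches. The discs for different crossings are chosen disjoint. Denote the branches again by $g_i,g_j$, and replace them by
\[
\tilde g_l(t)=(1-\psi(t))\,g_l(t)+\psi(t)\big(y_0+z_l[v](t-t_0)\big),\qquad l\in\{i,j\}.
\]
Here $\psi(t)=\psi_0(\delta\ln|t-t_0|)$, where $\psi_0:\R\to[0,1]$ is smooth, equals $1$ on $(-\infty,-2]$ and vanishes on $[-1,\infty)$. Thus $\psi=1$ near $t_0$, its support shrinks to $t_0$ as $\delta\to0$, and $(t-t_0)\dot\psi=O(\delta)$.

The derivative of $\tilde g_l$ is a convex combination of $\dot g_l$ and $z_l[v]$, up to an error $O(\delta)$. For small $\delta$ it stays in $(\underline z_l,\overline z_l)$, and the modified arcs stay in the disc. Moreover,
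\[
\tilde g_j-\tilde g_i=\big((1-\psi)(h_j-h_i)+\psi\,(z_j[v]-z_i[v])\big)(t-t_0),
\]
so no new crossing appears. Make this change at every crossing, keeping the notation $\Gamma_i$.

\emph{The pattern.} We require that $z_i[k]$ equal the slope of $\Gamma_i$ at every point of $\Gamma_i$, for every $i$. These requirements have local smooth solutions with values in $U$:
\begin{itemize}
\item Near a crossing, take the constant $v$.
\item Near any other point of $\Gamma_i$, fix a segment joining a minimizer and a maximizer of $z_i$ in $U$. Take the point of this segment at which $z_i$ equals the slope of the branch at time $t$.
\item On the complement of the curves, take $u_0$.
\end{itemize}
Choose the neighborhoods of the first two kinds inside $W$. The requirements are affine in $k$ and $U$ is convex, so a partition of unity on the torus gives a global solution $k$. It equals $u_0$ outside $W$, which proves (b).

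Each $\Gamma_i$ lifts to a $z_i$-orbit, so $\rho_k(z_i)=h_i$. Now (a) follows from~\eqref{sand}, \eqref{slopes} and the monotonicity of $\rho_k$ and $G$.\hfill$\blacksquare$

\medskip\noindent\textit{Step 3. Mixing of patterns.}
Let $\Delta\subset\R^N$, $N\ge2$, be the simplex of probability vectors. Within its affine hull it satisfies (A1). Its jets are the vectors $s\in\R^N$, acting by $s[\lambda]=\sum_is_i\lambda_i$ and ordered coordinatewise.

Let $k_1,\dots,k_N$ be patterns with values in $U$, and let $\lambda$ be a pattern with values in $\Delta$. Put $\Lambda_0=0$ and $\Lambda_i=\lambda_1+\dots+\lambda_i$. For $n\ge3$, take a smooth $1$-periodic function $\phi_n\ge0$ with mean one, supported within distance $1/n$ of $\mathbb Z$. Define
\begin{equation}\label{mix}
k^n(t,y)=\sum_{i=1}^N\chi^n_i(t,y)\,k_i(n^2t,n^2y),\qquad\chi_i^n(t,y)=\int_{\Lambda_{i-1}(t,y)}^{\Lambda_i(t,y)}\phi_n(nt-r)\,dr .
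\end{equation}
The weights $\chi_i^n$ are non-negative and sum to one, so $k^n$ is a pattern. Along any Lipschitz function $y(t)$ we have the following property.

\smallskip\noindent
(P2) Each interval $S=[j/n,(j+1)/n]$ contains disjoint, possibly empty, intervals $I_1,\dots,I_N$ such that $\chi_i^n(t,y(t))=1$ on $I_i$ and $|I_i|=\int_S\lambda_i(t,y(t))\,dt+O(n^{-2})$.

\smallskip\noindent
Indeed, each $\Lambda_i(t,y(t))$ varies by $O(1/n)$ on $S$, and $\chi_i^n=1$ as soon as $\Lambda_{i-1}+1/n\le nt-j\le\Lambda_i-1/n$. The constants depend only on $N$ and on the Lipschitz constants of $y$ and $\lambda$. The rest of $S$ has measure $O(n^{-2})$.

\begin{lemma}\label{L2}
Let $z_n\to z$ in $Z$, and put $s=(\rho_{k_1}(z),\dots,\rho_{k_N}(z))$. Then $\rho_{k^n}(z_n)\to\rho_\lambda(s)$. Moreover, for each $T\in\mathbb N$,
\[
\limsup_{n\to\infty}E_{k^n}(z_n)\le\frac1T\max_y\int_0^T\sum_i\lambda_i(t,y(t))\,E_{k_i}(z)\,dt,
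\]
where the maximum is over the $s$-orbits of $\lambda$.
\end{lemma}

\emph{Proof.} Fix $T$. Let $y_n$ be a $z_n$-orbit of $k^n$, with $y_n(0)\in[0,1]$, that attains $e_{k^n,T}(z_n)$. These functions are uniformly Lipschitz. On an interval $I_i$ from (P2), rescaling both variables by $n^2$ turns $y_n$ into a piece of a $z_n$-orbit of $k_i$. By~\eqref{rot}, the increment of $y_n$ over $I_i$ is $\rho_{k_i}(z_n)|I_i|+O(n^{-2})$. Summation gives
\[
y_n(t)-y_n(0)=\int_0^t\sum_i\lambda_i(\tau,y_n(\tau))\,\rho_{k_i}(z_n)\,d\tau+O(1/n),\qquad0\le t\le T .
\]
Hence every subsequence of $y_n$ has a further subsequence that converges uniformly on $[0,T]$ to an $s$-orbit of $\lambda$. Applying~\eqref{rot} to $k^n$ and to $\lambda$, we get $\limsup|\rho_{k^n}(z_n)-\rho_\lambda(s)|\le(2+4\|z\|)/T$. Since $T$ is arbitrary, the first claim follows.

Given $\eta>0$, choose $T_i$ with $e_{k_i,T_i}(z)<E_{k_i}(z)+\eta$. For large $n$, the same bound holds for $e_{k_i,T_i}(z_n)$. By (P1), the integral of $|k^n-K(z_n)|$ along $y_n$ over $I_i$ is at most $(E_{k_i}(z)+\eta)|I_i|+O(n^{-2})$. Sum these bounds, pass to the limit along the subsequences above, and let $\eta\to0$.\hfill$\blacksquare$

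\medskip\noindent\textit{Step 4. Selection by minima and maxima.}
Fix a Borel probability measure $\mu$ on $Z$. Consider pairs $(R,E)$ of Borel functions on $Z$ with $\underline z\le R(z)\le\overline z$ and $0\le E\le D$. We write $(R^n,E^n)\rightsquigarrow(R,E)$ if $R^n\to R$ and $\limsup E^n\le E$ almost everywhere. A pair is \emph{attainable} if it is such a limit of pairs $(\rho_k,E_k)$ given by patterns.

This convergence implies that $|R^n-R|+\max\{E^n-E,0\}\to0$ in $L^1(\mu)$, and the converse holds along a subsequence. By a diagonal argument, a limit of attainable pairs is therefore attainable.

\begin{lemma}\label{L3}
If $(R_i,E_i)$, $i=1,\dots,N$, are attainable, then so is the pair
\[
R=\min_iR_i,\qquad E(z)=\begin{cases}\max\{E_i(z):R_i(z)=R(z)\},&p\ne0,\\E_1(z),&p=0.\end{cases}
\]
The same holds with $R=\max_iR_i$.
\end{lemma}

\emph{Proof.} We treat the minimum; the maximum is symmetric. The operation respects the convergence $\rightsquigarrow$, because an index that is not minimizing in the limit is eventually not minimizing. We may thus assume that $(R_i,E_i)=(\rho_{k_i},E_{k_i})$.

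Apply Lemma~\ref{L1} to $\Delta$, with $G(s)=\min_is_i$, $L=\max_Z\|z\|$, and $u_0$ equal to the first vertex. Let $\lambda$ be the resulting pattern. Fix $z\in Z$ and put $s_i=R_i(z)$. By~\eqref{rot}, every $s$-orbit of $\lambda$ satisfies
\[
\frac1T\int_0^T\sum_i\lambda_i(t,y(t))\,\big(s_i-R(z)\big)\,dt\le\eps+\frac{1+2L}T .
\]
All terms are non-negative. Hence a non-minimizing index $i$ has mean weight at most $\eps/(s_i-R(z))+O(1/T)$. If $p=0$, then all $s_i$ equal $a$, and the orbits are straight lines. By Lemma~\ref{L1}(b), the mean of $\lambda_1$ is then at least $1-\eps$.

By Lemma~\ref{L2} with $T\to\infty$, the pair $\big(\rho_\lambda(s),\min\{D,E+\eps c\}\big)$ is attainable, where
\[
c(z)=D+\sum_{i:\,s_i>R(z)}\frac D{s_i-R(z)}
\]
is finite and independent of $\eps$. Since $|\rho_\lambda(s)-R|\le\eps$, it remains to let $\eps\to0$.\hfill$\blacksquare$

\medskip\noindent\textit{Step 5. Approximation for most jets.}
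We show that
\begin{equation}\label{mean}
\inf_k\int_ZE_k\,d\mu=0 .
\end{equation}
Let $u_0$ be the common value in (B2), or any point of $U$ if $Z$ has no point with $p=0$. Take $0<\eps<\operatorname{dist}(K(Z),\partial U)$. Choose $\delta>0$ with $\mu\{0<|p|<\delta\}\le\eps$, and put $Z_\delta=\{z\in Z:|p|\ge\delta\}$. If $Z_\delta$ is empty, the constant pattern $u_0$ gives $\int E_k\,d\mu\le D\eps$. Assume that it is not empty.

\emph{Local patterns.} For $w=(b,q)\in Z_\delta$ and a rational $h$ with denominator $n_h$, put
\[
Q(t,y)=K(w)+\eps\frac q{|q|}\sin\big(2\pi n_h(y-ht)\big).
\]
This pattern takes values in a compact subset of $\operatorname{int}U$, so $\rho_Q(z)>\underline z$ whenever $p\ne0$. If $|z[K(w)]-h|\le\eps|p\cdot q|/|q|$, then some line of slope $h$ is a $z$-orbit. Also, $E_Q(z)\le\eps+|K(w)-K(z)|$. Since $|q|\ge\delta$, there is a $\beta>0$ with the following property.

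\smallskip\noindent
(P3) If $z,w\in Z_\delta$, $\|z-w\|\le\beta$ and $|h-H(w)|\le\beta$, then $\rho_Q(z)=h>\underline z$ and $E_Q(z)\le2\eps$.

\smallskip\noindent
Next, there is a $\theta\in(0,\min\{\beta,\eps\delta\})$ with the following property.

\smallskip\noindent
(P4) If $z,w\in Z_\delta$, $z\preceq w+\theta$ and $H(w)\le H(z)+\theta$, then $\|z-w\|\le\beta$.

\smallskip\noindent
Otherwise, compactness would give distinct $z\preceq w$ with $H(w)\le H(z)$, contrary to~\eqref{strict}.

Choose $w_1,\dots,w_N\in Z_\delta$ so that each $z\in Z_\delta$ has an index $j$ with
\begin{equation}\label{net}
\|z-w_j\|\le\theta,\qquad|H(z)-H(w_j)|\le\theta/5 .
\end{equation}
Take rationals $h_i$ with $|h_i-H(w_i)|\le\theta/5$, and let $Q_i$ be the local pattern for $(w_i,h_i)$.

\emph{Selection of a local pattern.} Let $\pi_z$ be the nearest-point projection of $\R$ onto $[\underline z,\overline z]$, and put
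\[
G_i(z)=\begin{cases}\pi_z(h_i-\theta/5),&z\preceq w_i+\theta,\\\overline z,&\text{otherwise.}\end{cases}
\]
This function is the pointwise limit, as $n\to\infty$, of
\[
\pi_z\Big(h_i-\theta/5+n\max\big\{0,\ \overline{z-w_i}-\theta\big\}\Big).
\]
Each approximation is the median of three continuous monotone functions, so Lemma~\ref{L1} applies to it. Hence $(G_i,D)$ is attainable. Let $(R_i,E_i)$ be the maximum of $(\rho_{Q_i},E_{Q_i})$ and $(G_i,D)$ in the sense of Lemma~\ref{L3}.

Put $R_0(z)=\overline z$, and let $E_0=0$ for $p=0$ and $E_0=D$ otherwise. The pair $(R_0,E_0)$ is attainable by both parts of Lemma~\ref{L1} and by (B2). Let $(R,E)$ be the minimum of the pairs $(R_i,E_i)$, $i=0,\dots,N$, with the index $0$ listed first. This pair is attainable, and $E=0$ for $p=0$.

Fix $z\in Z_\delta$, and take $j$ from~\eqref{net}. Then $z\preceq w_j+\theta$, and (P3) gives $\rho_{Q_j}(z)=h_j\ge G_j(z)$. Therefore
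\[
R(z)\le h_j\le H(z)+2\theta/5<H(z)+\eps\delta\le\overline z,
\]
where the last inequality holds because $K(z)+\eps p/|p|\in U$.

Let $i$ be any index with $R_i(z)=R(z)$. Then $i\ne0$ and $G_i(z)\le R(z)<\overline z$. Hence $z\preceq w_i+\theta$ and $G_i(z)=\max\{\underline z,h_i-\theta/5\}$. It follows that
\[
H(w_i)\le h_i+\theta/5\le G_i(z)+2\theta/5\le H(z)+4\theta/5 .
\]
By (P4), $\|z-w_i\|\le\beta$. By (P3), $\rho_{Q_i}(z)=h_i>G_i(z)$. The maximum defining $R_i(z)$ is thus attained by $Q_i$ alone, and $E_i(z)=E_{Q_i}(z)\le2\eps$.

We conclude that $E\le2\eps$ on $Z_\delta$, and so $\int E\,d\mu\le(2+D)\eps$. Since $(R,E)$ is attainable, this proves~\eqref{mean}.

\medskip\noindent\textit{Step 6. Approximation for all jets.}
Let $\mathcal C$ be the set of all $\Phi\in C(Z;\R)$ such that $\Phi>E_k$ on $Z$ for some pattern $k$.

This set is convex. Indeed, let $\Phi_i>E_{k_i}$ for $i=1,2$, and let $\Phi=\lambda_1\Phi_1+\lambda_2\Phi_2$ be a convex combination. Form $k^n$ by~\eqref{mix} with these constant weights. Suppose that $\Phi>E_{k^n}$ fails for every $n$. Then, along a subsequence, there are $z_n\to z$ with $E_{k^n}(z_n)\ge\Phi(z_n)$. Lemma~\ref{L2} gives $\Phi(z)\le\sum_i\lambda_iE_{k_i}(z)<\Phi(z)$, which is impossible.

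Suppose now that~\eqref{goal} fails for some $\eps$. Then $\mathcal C$ is disjoint from the open convex set $\{\Phi:\max\Phi<\eps\}$. By the Hahn--Banach and Riesz theorems, a non-zero signed measure $\mu$ separates the two sets. It is non-negative, since the second set is stable under subtracting non-negative functions. After normalization, $\mu$ is a probability measure with $\int\Phi\,d\mu\ge\eps$ for all $\Phi\in\mathcal C$.

Each $E_k$ is the decreasing limit of the functions $\min_{T\le n}e_{k,T}+1/n\in\mathcal C$. Hence $\int E_k\,d\mu\ge\eps$ for all patterns $k$, contrary to~\eqref{mean}. This proves~\eqref{goal}, and Step~1 completes the proof of Theorem~\ref{main}.\hfill$\blacksquare$

\section*{Appendix B. Proof of Theorem~\ref{inf}}

Fix $l$ and put $\eps=\eps_l/4$. By uniform continuity, there are points $(t_i,y_i)\in[l,l+1]\times Y$, $i=1,\dots,N$, and a smooth map $\lambda:\R^2\to\Delta$ such that
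\[
\max_{z\in Z}|K(t,y,z)-K(t_i,y_i,z)|\le\eps\quad\text{if }(t,y)\in[l,l+1]\times Y\text{ and }\lambda_i(t,y)>0 .
\]
By Theorem~\ref{main}, there are patterns $k_i$ that satisfy~\eqref{strong} for the feedbacks $K(t_i,y_i,\cdot)$, with a common constant $C$. Define $k^n$ by~\eqref{mix}. Property (P2) does not use the periodicity of $\lambda$, and $|\dot y|\le\max_Z\|z\|$ on $I$.

Thus, up to a set of measure $O(1/n)$, the interval $I$ is covered by at most $nN$ non-overlapping intervals. On each of them, $u=k_i(n^2t,n^2y)$ and $\lambda_i>0$ for some $i$. Summing~\eqref{strong} with $\omega=n^2$ gives
\[
\int_I|u-K(t,y,z)|\,dt\le2\eps+O(1/n)+\frac C{n^2}\big(nN+\Var_Iz\big).
\]
For $l\ge1$, we join this law to the law of the preceding unit interval by smooth convex interpolation on $[l,l+1/n]$. This changes only the term $O(1/n)$. For large $n=n(l)$, the right-hand side is at most $\eps_l(1+\Var_Iz)$.\hfill$\blacksquare$

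\end{document}
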